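# Weights and Rank Reversals of the Triangular Fuzzy Rescaling Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternatives described by $n$ Triangular Fuzzy Numbers (TFNs) can be ranked by their Triangular Fuzzy Rescaling Distance ($d_{TR}$) to an ideal, but the ranking depends on an exponent $\lambda\ge1$. This paper asks how many times two random alternatives exchange places as $\lambda$ grows, and how this number depends on the weighting vector. We prove that the largest expected number over all weighting vectors is $\frac12\log n+O(1)$. We then find the exact leading constant for the usual rank-based weights. For weights proportional to $i^{-\beta}$, it is independent of $\beta$ up to a transition at $\beta=1/2$, beyond which it is an explicit integral arising from a stable law. For geometric weights, it equals $2/7$ whatever their ratio.

**Keywords:** Triangular Fuzzy Numbers, Fuzzy Distance, Rank Reversal, Criteria Weights, Random Exponential Sums.

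## 1 Introduction

Many multi-criteria methods rank alternatives by their distance to an ideal, and leave the choice of a Minkowski exponent to the analyst [2]. For fuzzy data on heterogeneous scales, Soria, Valls and Hernández [1] proposed the distance $d_{TR}$, which has an exponent $\lambda$ and a weighting vector $\Omega$. In their case study, four values of $\lambda$ produce three different rankings. This raises the question of how many such changes should be expected, and how far the weights control them.

Studies of rank reversal mostly concern the insertion or deletion of alternatives [3], an effect that fixed ranges remove [4]. Limit theorems for $p$-norms of random vectors [5] do not count changes of order, and Descartes' rule of signs gives only a bound linear in $n$. The closest results concern real roots of random polynomials. Kac [6] and Logan and Shepp [7] found their expected number for Gaussian and for stable coefficients. Söze [8] proved a bound $C\log n$, with $C$ unspecified, for exchangeable coefficients. Those models have random coefficients and fixed exponents, whereas here the coefficients are prescribed and the exponents are random. We know of no published result on how the weights determine the expected number of reversals.

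This paper obtains three such results for independent TFNs with a common smooth positive density.

- The supremum over all weights of the expected number of reversals is $\frac12\log n+O(1)$ (**Proposition 2**).
- For weights that decay at most like a power, under a regularity condition, the number of reversals divided by $\log n$ converges to an explicit constant (**Proposition 7**).
- For weights proportional to $e^{-\theta i^\gamma}$, the expected number has another explicit constant, which does not depend on $\theta$ (**Proposition 8**).

Section 2 sets out the model and the known results that we use. Section 3 contains the statements and proofs. Sections 4 and 5 give a numerical example and an application, and Section 6 discusses limitations and open questions.

## 2 Preliminaries

### 2.1 Distance to the Ideal

**Definition 1 (Deviation).** An alternative is an $n$-tuple $\tilde f$ of TFNs $\tilde f_i=(f_i^{(1)},f_i^{(2)},f_i^{(3)})$ with $a_i\le f_i^{(1)}\le f_i^{(2)}\le f_i^{(3)}\le b_i$. As in the case study of [1], the ideal $\tilde f^*$ consists of crisp values $e_i\in\{a_i,b_i\}$. The deviation of $\tilde f$ on criterion $i$ is

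$$x_i=\frac{|f_i^{(1)}-e_i|+2|f_i^{(2)}-e_i|+|f_i^{(3)}-e_i|}{4(b_i-a_i)}\in[0,1].$$

With a weighting vector $\Omega=(\omega_1,\dots,\omega_n)$ and a scale $M>0$, the distance of [1] is then

$$d_{TR}(\tilde f,\tilde f^*)=M\Big(\sum_{i=1}^n\omega_ix_i^\lambda\Big)^{1/\lambda}.$$

**Definition 2 (Rank Reversal).** A rank reversal of two alternatives with deviations $X_i$ and $Y_i$ is a sign change in $(1,\infty)$ of

$$D(\lambda)=\sum_{i=1}^n\omega_i\,(X_i^\lambda-Y_i^\lambda).\tag{1}$$

The number of rank reversals is denoted by $N$.

Multiplying $\Omega$ by a positive constant does not change $N$, so we need not normalize it. We assume $\omega_1\ge\dots\ge\omega_n>0$.

### 2.2 Random Fuzzy Data

**Definition 3 (Order of the Data).** The data have *order* $\kappa\ge1$ if the $2n$ deviations are independent with a common bounded density $p$, and $p(1-s)\sim c_0\kappa s^{\kappa-1}$ as $s\downarrow0$ for some $c_0>0$. The data are *convex* if, in addition, $p$ extended by zero is convex on $[t_0,\infty)$ for some $t_0<1$.

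Suppose that the rescaled TFNs, oriented so that the ideal is 0, are independent with a common positive $C^2$ density on $\{0\le f^{(1)}\le f^{(2)}\le f^{(3)}\le1\}$. For $s\le1/4$, those with deviation at least $1-s$ form a tetrahedron of relative volume $16s^3/3$, which shrinks homothetically to $(1,1,1)$. Hence $p(1-s)=s^2q(s)$ with $q\in C^2$ and $q(0)>0$. **Such triangular data are therefore convex, of order 3.** Uniform crisp data have order 1.

From now on the data have order $\kappa$. The letters $c,C$ denote positive constants independent of $n$. Put $U_i=-\log X_i$ and $V_i=-\log Y_i$, and let $F$ be their distribution function. Since $F'(u)=e^{-u}p(e^{-u})$, we have $F'(u)\sim c_0\kappa u^{\kappa-1}$ at 0. For $u,a>0$ it follows that

$$F'(u)\le C\min(u,1)^{\kappa-1},\qquad F(u)\ge c\min(u,1)^\kappa,\tag{2}$$

$$1-F(u)\le e^{-c\min(u,u^\kappa)},\qquad \mathbb E e^{-aU_i}\le Ca^{-\kappa}.\tag{3}$$

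By (2) and a change of variable, for $\lambda\ge1$ and $a\ge1/4$,

$$\text{the density of }X_i^\lambda\text{ given }U_i\le a/\lambda\text{ is at most }Ce^a.\tag{4}$$

### 2.3 Known Results

**(R1) Rules of Descartes and Laguerre** [9, Part V, Ch. 1]. Let $u_1<\dots<u_r$. A nonzero sum $\sum_jc_je^{-\lambda u_j}$ has at most as many zeros in $(\lambda_0,\infty)$ as the partial sums $\sum_{j\le l}c_je^{-\lambda_0u_j}$ have sign changes. In particular, $N<2n$. If $G\not\equiv0$ is continuous on $[0,1]$, then $\int_0^1t^{\lambda-2}G(t)\,dt$ has at most as many zeros in $\lambda>1$ as $G$ has sign changes.

**(R2) Rogozin–Ball inequality** [10, Theorem 1.2]. If the $\xi_j$ are independent with densities at most $K$, then $\sum_jw_j\xi_j$ has density at most $\sqrt2K/\|w\|_2$.

**(R3) Unimodality** [11]. Call a density *bell-shaped* if it is even and nonincreasing on $[0,\infty)$. Convolutions of bell-shaped densities are bell-shaped. A continuous even density that is convex on $[0,\infty)$ is a mixture of the triangular densities $L^{-2}(L-|x|)_+$.

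**(R4) Rice formula** [12]. Let $Z$ be a smooth centered Gaussian process such that $(Z(x),Z'(x))$ has a nonsingular covariance matrix $\Sigma(x)$ for every $x$. Its zeros are almost surely simple, and their intensity is $\sqrt{\det\Sigma(x)}/(\pi\operatorname{Var}Z(x))$.

## 3 Number of Rank Reversals

### 3.1 Arbitrary Weights

**Proposition 1 (Crossing Inequality).** Let the $\xi_j$ be finitely many independent variables with a bounded even density $h$. For $w_j>0$, put $R=\sum w_j\xi_j$ and $S=\sum w_j\operatorname{sgn}\xi_j$. Let $\varphi$ be a bounded probability density.

a) In general, $\mathbb E[|S|\varphi(R)]\le3\|h\|_\infty$.

b) If $h$ is continuous and convex on $[0,\infty)$ and $\varphi$ is bell-shaped, then $\mathbb E[|S|\varphi(R)]\le h(0)$.

*Proof.* By rescaling $\varphi$, we may assume $\sum w_j^2=1$.

a) Suppose first that some coefficient, say $w_1$, has $w_1^2\ge1/3$. Bound $|S|$ by $w_1+|S-w_1\operatorname{sgn}\xi_1|$ and integrate over $\xi_1$ first. This gives at most $(w_1+\sqrt{2/3})\|h\|_\infty/w_1\le3\|h\|_\infty$.

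Otherwise, split the indices into two groups whose squared coefficients sum to $x$ and $1-x$, with $x\in[1/3,2/3]$. Split $S$ accordingly. For each part, integrate first over the other group, using (R2). This gives

$$\mathbb E[|S|\varphi(R)]\le\sqrt2\,\|h\|_\infty\Big(\sqrt{\tfrac{x}{1-x}}+\sqrt{\tfrac{1-x}{x}}\Big)\le3\|h\|_\infty.$$

b) Fix $i\ne j$. By (R3), the function $g(z)=\mathbb E\varphi(z+\sum_{l\ne i,j}w_l\xi_l)$ is bell-shaped. Given $w_i|\xi_i|=x$ and $w_j|\xi_j|=y$, the mean of $\operatorname{sgn}(\xi_i\xi_j)\varphi(R)$ is $\frac12(g(x+y)-g(x-y))\le0$. Expanding $S^2$ therefore gives $\mathbb E[S^2\varphi(R)]\le\mathbb E\varphi(R)$. By the Cauchy–Schwarz inequality,

$$\mathbb E[|S|\varphi(R)]\le\mathbb E\varphi(R).$$

It remains to show that $R$ has density at most $h(0)$. By (R3), write $\xi_j=L_j(\zeta_j+\zeta_j')/2$, where all the variables are independent and $\zeta_j,\zeta_j'$ are uniform on $[-1,1]$. Then $h(0)=\mathbb EL_j^{-1}$. Given the $L_j$, (R2) and Jensen's inequality bound the density of $R$ by

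$$\Big(\sum w_j^2L_j^2\Big)^{-1/2}\le\sum w_j^2L_j^{-1}.$$

The right side has mean $h(0)$. ■

**Proposition 2 (Worst Weights).** For convex data there is a constant $C$, depending only on $p$, such that

$$\frac12\sum_{k=2}^n\frac1k\ \le\ \sup_\Omega\mathbb EN\ \le\ \frac12\log n+C.$$

*Proof. Upper bound.* We use a continuous form of the double summation in [8]. Put

$$G(t)=\sum_i\omega_i\big[(X_i-t)_+-(Y_i-t)_+\big].$$

Then $D(\lambda)=\lambda(\lambda-1)\int_0^1t^{\lambda-2}G(t)\,dt$ for $\lambda>1$. By (R1), $N$ is at most the number of sign changes of $G$. For small $\varepsilon$, the piecewise linear function $G$ traverses $(-\varepsilon,\varepsilon)$ at each sign change. Fatou's lemma gives

$$\mathbb EN\le\liminf_{\varepsilon\to0}\int_0^1\frac1{2\varepsilon}\,\mathbb E\big[|G'(t)|\,\mathbf 1_{\{|G(t)|<\varepsilon\}}\big]\,dt.\tag{5}$$

Fix $t$ and let $s=\mathbb P(X_1>t)$. Condition on the sets $I_1$ and $I_2$ of criteria on which exactly one, respectively both, of $X_i,Y_i$ exceed $t$. For $i\in I_1$, the variables $\xi_i=(X_i-t)_+-(Y_i-t)_+$ are independent with density $h(x)=p(t+|x|)/(2s)$. Moreover, $G'(t)=-\sum_{I_1}\omega_i\operatorname{sgn}\xi_i$.

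Let $\varphi$ be the density of $\sum_{I_2}\omega_i(X_i-Y_i)$ plus an independent uniform variable on $[-\varepsilon,\varepsilon]$. The conditional integrand in (5) is exactly the quantity $\mathbb E[|S|\varphi(R)]$ of **Proposition 1**. It vanishes if $I_1=\emptyset$, and $\mathbb P(I_1\neq\emptyset)\le\min(1,2ns)$.

For $t\le t_0$, part a) bounds the integrand by a constant. For $t>t_0$, the density $p$ is nonincreasing on $[t,\infty)$. Hence $\int_t^1p(x)p(x+z)\,dx$ is nonincreasing in $z\ge0$, and $\varphi$ is bell-shaped by (R3). Part b) applies, and $|ds|=p(t)\,dt$, so

$$\mathbb EN\le C+\frac12\int_0^1\frac{\min(1,2ns)}s\,ds=C+\frac{1+\log 2n}{2}.$$

*Lower bound.* Take $\omega_i=\exp(-T^{2i})$ and $\lambda=T^{2k+1}$, and let $T\to\infty$. Almost surely, $\lambda^{-1}\log|\omega_i(X_i^\lambda-Y_i^\lambda)|$ tends to $\log\max(X_i,Y_i)$ for $i\le k$, and to $-\infty$ for $i>k$. Thus $D(T^{2k+1})$ eventually has the sign of $X_i-Y_i$, where $i$ maximizes $\max(X_i,Y_i)$ over $i\le k$.

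From $k-1$ to $k$, this index changes with probability $1/k$. The signs of the $X_i-Y_i$ are independent, fair, and independent of the maxima. So the limiting sign changes with probability $1/(2k)$, and Fatou's lemma finishes the proof. ■

The next result shows that very large values of $\lambda$ contribute little.

**Proposition 3 (Large Exponents).** Let $n\ge4$, $w=\omega_{\lfloor n/4\rfloor}$, and $\lambda_0=Hn^{1/\kappa}\ge1$ with $H\ge1/4$. Suppose that $\frac1n\sum_i(\omega_i/w)^\eta\le e^{C_1H}$ for some $\eta\in(0,1]$. Then the number $N_\infty$ of reversals in $(\lambda_0,\infty)$ satisfies $\mathbb EN_\infty^2\le C$, where $C$ depends only on $p,\eta,C_1$.

*Proof.* Let $\delta=n^{-1/\kappa}$ and $1\le A\le n$. By (2), the set $\{i\le n/4:U_i\le A\delta\}$ is empty with probability at most $e^{-cA}$. Conditioning on this set and using (4) with $a=AH$ gives

$$\mathbb P\big(|D(\lambda_0)|\le we^{-2AH}\big)\le Ce^{-cA}.$$

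Let $T$ be the sum of the absolute values of those terms $\omega_ie^{-\lambda_0U_i}$ and $-\omega_ie^{-\lambda_0V_i}$ whose exponent $U_i$ or $V_i$ exceeds $LA\delta$. By subadditivity of $x^\eta$ and (3),

$$\mathbb E(T/w)^\eta\le2ne^{C_1H}e^{-\eta LAH/2}\,\mathbb Ee^{-\eta\lambda_0U_1/2}\le Ce^{C_1H-\eta LAH/2}.$$

For a large constant $L$, Markov's inequality gives $\mathbb P(T\ge we^{-2AH})\le Ce^{-A}$.

Outside these two events, the partial sums in (R1) keep their sign once all exponents up to $LA\delta$ have been included. So $N_\infty$ is at most the number of such exponents, which is binomial with mean at most $CA^\kappa$. Chernoff's bound yields $\mathbb P(N_\infty>C'A^\kappa)\le Ce^{-cA}$. This also holds for $A>n$ if $C'\ge2$, because $N<2n$. ■

### 3.2 Polynomially Decaying Weights

**Definition 4 (Index of the Weights).** A family of weighting vectors, one for each $n$, is *doubling* if $\omega_i\le C\omega_{2i}$ for all $i\le n/4$. For an integer $1\le m\le n/4$, put

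$$\sigma_m^2=\frac1m\sum_{i\ge m}\omega_i^2,\qquad w_i=\frac{\omega_i}{\sigma_m},\qquad \Psi_m(s)=\frac1m\sum_{i=1}^n\big(1-\cos(sw_i)\big).$$

A doubling family has *index* $\alpha\in(0,2]$ if there is $c_1>0$ such that $\Psi_m(s)\to c_1|s|^\alpha$ for every real $s$, whenever $m\to\infty$ and $n/m\to\infty$.

Doubling gives $\omega_i\le C(m/i)^C\omega_m$ for $i\le m$, and $\sigma_m\ge\omega_{2m}\ge c\,\omega_m$. Hence, for a small fixed $\eta\in(0,1)$,

$$w_m\le C,\qquad\sum_{i<m}w_i^\eta\le Cm\,w_m^\eta,\qquad\sum_{i\ge m}w_i^2=m.\tag{6}$$

In particular, $\Psi_m(s)\le C(|s|^\eta+s^2)$.

**Proposition 4 (Rank-Based Weights).** The weights $\omega_i=i^{-\beta}$ have index 2 if $0\le\beta\le1/2$, and index $1/\beta$ if $\beta>1/2$. The rank-sum weights $n+1-i$ and the rank-order centroid weights $\sum_{j=i}^n1/j$ (see [13]) have index 2.

*Proof.* These families are clearly doubling. If $w_m\to0$, then (6) shows that the indices $i<m$ contribute $o(1)$ to $\Psi_m(s)$, and that the others contribute $s^2/2+o(1)$.

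This covers all the cases of index 2. Indeed, $w_m^2\le1/\log(n/m)$ for $\beta\le1/2$. For rank-sum weights $w_m^2=O(m/n)$, and for centroid weights $w_m^2=O((m/n)\log^2(n/m))$.

If $\beta>1/2$, then $w_m\to\sqrt{2\beta-1}$ and $w_i=w_m(i/m)^{-\beta}$. By dominated convergence,

$$\Psi_m(s)\to\int_0^\infty\Big(1-\cos\big(s\sqrt{2\beta-1}\,x^{-\beta}\big)\Big)dx=c_1|s|^{1/\beta}.\quad■$$

Let $k_n$ be the largest integer with $e^{\kappa k_n}\le n/4$. For $0\le k\le k_n$, take $m=\lfloor e^{\kappa k}\rfloor$ and define

$$Z_k(z)=D(e^kz)/\sigma_m,\qquad\operatorname{Re}z>0.$$

Let $N_k$ be the number of reversals in $(e^k,e^{k+1})$. We control $N_k$ by Jensen's formula and a functional limit theorem. Both are standard devices for zeros of random analytic functions (see [14] for the latter).

**Proposition 5 (Local Bounds).** For doubling weights, the $Z_k$ form a tight family of random analytic functions, and $\mathbb P(N_k>x)\le Ce^{-cx}$ uniformly in $n$ and $k$.

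*Proof.* Let $\mathcal K$ be a compact subset of the half-plane $\operatorname{Re}z>0$. The terms of $Z_k$ with $i\ge m$ are independent and centered. By (3) and (6), their sum has second moment at most $C(\operatorname{Re}z)^{-\kappa}$. The mean value inequality then bounds the second moment of its supremum on $\mathcal K$. For the terms with $i<m$, use subadditivity of $x^\eta$ with (3) and (6). Together these give

$$\mathbb E\sup_{\mathcal K}|Z_k|^\eta\le C_{\mathcal K},\tag{7}$$

and tightness follows from Montel's theorem.

Next let $A\ge1$, $q=F(Ae^{-k})$ and $J=\{i\ge m:U_i\le Ae^{-k}\}$. The variable $T=\sum_{i\in J}w_i^2$ is a sum of independent terms in $[0,w_m^2]$, and its mean is $qm\ge c$. There are two cases.

- Suppose $A\le e^k$ or $Aw_m^2\le1$. Then $qm/w_m^2\ge cA$ by (2) and (6). Chernoff's bound gives $\mathbb P(T\le qm/2)\le e^{-cA}$.
- Otherwise, (3) and $m+1\ge e^k$ show that $J$ misses $[m,2m]$ with probability at most $e^{-cA}$. If $J$ meets this interval, then $T\ge w_{2m}^2\ge c/A$.

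In both cases $\mathbb P(T<c/A)\le e^{-cA}$. Given $J$, (4) and (R2) bound the density of $Z_k(1)$ by $Ce^A/\sqrt T$. Therefore

$$\mathbb P\big(|Z_k(1)|\le e^{-2A}\big)\le Ce^{-cA}.\tag{8}$$

Jensen's formula, applied to $t\mapsto Z_k(e^t)$ on the discs of radii 1 and $3/2$, gives

$$N_k\le C\log\Big(\sup_{|t|\le3/2}|Z_k(e^t)|\big/|Z_k(1)|\Big).$$

Since $3/2<\pi/2$, the tail bound follows from (7) and (8). ■

To describe the limit, let $W$ be a Brownian motion and $\tau$ an independent stable subordinator of index $\alpha/2$, with $\tau(u)=u$ if $\alpha=2$. Define the analytic process

$$Z(x)=\int_0^\infty e^{-xu}\,dW(\tau(u^\kappa)).$$

The process $W\circ\tau$ is symmetric $\alpha$-stable. So, for $g(u)=\sum_js_je^{-x_ju}$ with $x_j>0$,

$$\mathbb E\exp\Big(\mathrm i\sum_js_jZ(x_j)\Big)=\exp\Big(-c\int_0^\infty|g(u)|^\alpha u^{\kappa-1}du\Big).\tag{9}$$

Let $\Gamma$ be a gamma variable with shape $\kappa$ and scale 1, and set

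$$K_\kappa(\alpha)=\frac1{\pi^2\alpha^2\kappa}\int_{-\infty}^\infty\log\frac{\mathbb E|x-\Gamma|^\alpha}{|x-\kappa|^\alpha}\,dx.\tag{10}$$

The integrand has one logarithmic singularity and is $O(x^{-2})$ at infinity, so the integral converges absolutely. For $\alpha=2$ the integrand is $\log(1+\kappa/(x-\kappa)^2)$, which gives $K_\kappa(2)=1/(2\pi\sqrt\kappa)$. The number $4K_1(\alpha)$ is the constant of Logan and Shepp [7], and the next calculation extends theirs.

**Proposition 6 (Zeros of the Limit).** Almost surely, the positive zeros of $Z$ are simple and $Z(1)Z(e)\ne0$. The expected number of zeros in $[1,e]$ is $\kappa K_\kappa(\alpha)$.

*Proof.* Given $\tau$, the process is Gaussian and (R4) applies, which proves the first claim. By (9), rescaling $x$ multiplies $Z$ by a constant in law. The intensity of its zeros therefore has the form $\rho/x$.

Let $\phi(s,v)$ be the characteristic function of $(Z(1),Z'(1))$. We claim that

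$$\rho=\frac1{2\pi^2}\int_{\mathbb R}\frac{dv}{v^2}\int_{\mathbb R}\big(\phi(s,0)-\phi(s,v)\big)\,ds.\tag{11}$$

Consider first a Gaussian pair with first variance $a$ and covariance determinant $d$. The inner integral is $\sqrt{2\pi/a}\,(1-e^{-v^2d/(2a)})\ge0$, so the right side equals $\sqrt d/(\pi a)$, in agreement with (R4). Averaging over $\tau$ by Tonelli's theorem gives (11), since $\phi$ is integrable in $s$.

By (9), $\phi(s,v)=\exp(-c\,\mathbb E|s-v\Gamma/\alpha|^\alpha)$. In (11), translate $\phi(s,0)$ to $\phi(s-v\kappa/\alpha,0)$ and substitute $s=vx/\alpha$. Then integrate in $v$, using

$$\int_{\mathbb R}\big(e^{-a|v|^\alpha}-e^{-b|v|^\alpha}\big)\frac{dv}{|v|}=\frac2\alpha\log\frac ba.$$

This integrand has constant sign, so the absolute convergence of (10) justifies exchanging the integrals. The result is $\rho=\kappa K_\kappa(\alpha)$. ■

**Proposition 7 (Weights of Index $\alpha$).** For data of order $\kappa$ and weights of index $\alpha$,

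$$\frac N{\log n}\longrightarrow K_\kappa(\alpha)\quad\text{in }L^2.$$

In particular, for $\omega_i=i^{-\beta}$ the limit is $1/(2\pi\sqrt\kappa)$ if $0\le\beta\le1/2$, and $K_\kappa(1/\beta)$ if $\beta>1/2$.

*Proof. One scale.* Let $k\to\infty$ and $k_n-k\to\infty$. With $g$ as in (9), put $\vartheta_i=w_ig(e^kU_i)$ and $\chi_i=\mathbb Ee^{\mathrm i\vartheta_i}$. Then

$$\mathbb E\exp\Big(\mathrm i\sum_js_jZ_k(x_j)\Big)=\prod_i|\chi_i|^2.$$

By (3), $|1-\chi_i|\le Cm^{-1}\min(w_i,w_i^{\eta/2})$, so (6) gives $\sum_i|1-\chi_i|^2\le C/m$. The product is therefore $\exp(-\|\vartheta\|^2+o(1))$, where

$$\|\vartheta\|^2:=\sum_i\mathbb E|1-e^{\mathrm i\vartheta_i}|^2=2\int_0^\infty\Psi_m(g(u))\,me^{-k}F'(e^{-k}u)\,du.\tag{12}$$

The integrand is at most $C(|g|^\eta+g^2)u^{\kappa-1}$ and tends to $c_0c_1\kappa|g|^\alpha u^{\kappa-1}$. By dominated convergence, (9) and tightness, $Z_k$ converges in law to a positive multiple of $Z$, as an analytic function.

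*Two scales.* Let $l-k\to\infty$ and $k_n-l\to\infty$ as well. The joint characteristic function of $Z_k$ and $Z_l$ is obtained by replacing $\vartheta_i$ with $\vartheta_i+\vartheta_i'$, where $\vartheta_i'$ is defined at scale $l$. As before, it equals $\exp(-\|\vartheta+\vartheta'\|^2+o(1))$.

Replace $\vartheta_i$ by zero on $\{U_i<e^{-(k+l)/2}\}$, and $\vartheta_i'$ by zero on the complement. The deleted parts correspond to the ranges $u<e^{-(l-k)/2}$ and $u\ge e^{(l-k)/2}$ in the respective integrals (12), so their sizes $\|\cdot\|$ tend to zero. The functional $\|\cdot\|$ is subadditive, and the remaining parts have disjoint supports. Hence

$$\|\vartheta+\vartheta'\|^2=\|\vartheta\|^2+\|\vartheta'\|^2+o(1),$$

and the two limits are independent.

*Summation.* The number of sign changes in $(1,e)$ is continuous at an analytic function that has simple zeros and does not vanish at the endpoints. Thus **Propositions 5** and **6** give $\mathbb EN_k\to\kappa K_\kappa(\alpha)$ and $\operatorname{Cov}(N_k,N_l)\to0$ in the regimes above. All these moments are uniformly bounded, so

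$$\frac1{k_n}\sum_{k=0}^{k_n}N_k\to\kappa K_\kappa(\alpha)\quad\text{in }L^2.$$

By (6) with $m=\lfloor n/4\rfloor$, **Proposition 3** applies to $\lambda_0=e^{k_n+1}$. The remaining reversals are therefore bounded in $L^2$. Finally, $k_n\sim\kappa^{-1}\log n$. ■

### 3.3 Exponentially Decaying Weights

For faster decay, one term of (1) dominates for most values of $\lambda$. Reversals then correspond to edges of a random convex hull whose endpoints belong to different alternatives. Logarithmic counts of hull edges go back to Rényi and Sulanke [15].

**Proposition 8 (Exponential Weights).** Let $\omega_i=e^{-\theta i^\gamma}$ with $\theta,\gamma>0$, and put $\nu=1/\gamma$. Let $B,B'$ be independent Beta$(\kappa,\nu)$ variables. Then

$$\frac{\mathbb EN}{\log n}\longrightarrow\frac{(\kappa+\nu)^2}{4\kappa\nu}\,\mathbb E|B-B'|.$$

For geometric weights ($\gamma=1$), the limit is $(\kappa+1)/(4\kappa+2)$.

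*Proof. An exact formula.* The function $R_j(\lambda)=\omega_jX_j^\lambda-D(\lambda)$ does not involve $X_j$. Where $R_j>0$, define $u_j(\lambda)=\lambda^{-1}\log(\omega_j/R_j(\lambda))$. The zeros of $D$ are the solutions of $u_j(\lambda)=U_j$. They are almost surely simple, because the critical values of $u_j$ form a null set.

Assign each zero to an index $j$ that maximizes $\omega_jX_j^\lambda$, and let

$$E_j=\Big\{R_j\ge\max_{i\ne j}\omega_iX_i^\lambda\Big\}.$$

Integrate over $U_j$ with the area formula, using $\lambda u_j'=-(u_j+R_j'/R_j)$. This gives

$$\mathbb EN=\int_1^\infty\mathbb E\,\Xi(\lambda)\,\frac{d\lambda}\lambda,\qquad\Xi=\sum_j\mathbf 1_{E_j}F'(u_j)\Big|u_j+\frac{R_j'}{R_j}\Big|.\tag{13}$$

Ties do not matter: at each fixed $\lambda$, the strict and non-strict versions of $E_j$ agree almost surely.

*Rescaling.* Write $\lambda=\theta m^{\gamma+1/\kappa}$ and $H=\theta m^\gamma$, where $m$ is now real. The range $m>n$ contributes $O(1)$ by **Proposition 3** with $\eta=1$. So we assume $c\le m\le n$.

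Give the term $\omega_iX_i^\lambda$ the *position* $v=m^{1/\kappa}U_i$ and the *level* $\ell=(i/m)^\gamma+v$, so that the term equals $e^{-H\ell}$. Treat the $Y$-terms in the same way. Put

$$v_j=-H^{-1}\log R_j-(j/m)^\gamma,\qquad\bar v_j=-m^{1/\kappa}R_j'/R_j.$$

Then

$$\Xi=\frac1m\sum_j\mathbf 1_{E_j}\,m^{1-1/\kappa}F'(m^{-1/\kappa}v_j)\,|v_j-\bar v_j|.\tag{14}$$

*Domination.* Let $\mu$ be the second lowest level among the $X$-terms. Define

$$Q=\sum(1+\ell)\min\big(1,e^{-H(\ell-\mu)}\big),$$

where the sum is over all $2n$ terms. On $E_j$ we have $R_j\ge e^{-H\mu}$. Hence only indices with $j\le m\mu^\nu$ and $0\le v_j\le\mu$ contribute to (14).

Also on $E_j$, the other $X$-terms sum to at most $QR_j$, and so the $Y$-terms sum to at most $(1+Q)R_j$. Separating the levels below and above $\mu$ gives $|\bar v_j|\le\mu(1+2Q)+Q$. By (2), each summand in (14) is at most $C(1+\mu)^\kappa(1+Q)$, and

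$$\Xi\le C(1+\mu)^{\kappa+\nu}(1+Q).$$

Split the first $\max(2,\lfloor m\rfloor)$ criteria into two nearly equal groups, and apply (3) to the smallest $U_i$ in each. This gives $\mathbb P(\mu>x)\le Ce^{-cx}$. The number of levels below $x$ is a sum of independent indicators with mean at most $Cx^{\kappa+\nu}$. Since $H\ge c$, for every $r>0$ we also have

$$\min\big(1,e^{-H(\ell-\mu)}\big)\le C_r\Big(\frac{1+\mu}{1+\ell}\Big)^r.$$

Grouping the levels into unit intervals and taking $r$ large shows that every moment of $Q$ is uniformly bounded. The same then holds for $\Xi$.

*The limit.* Let $m\to\infty$ and $n/m\to\infty$. The points $(y,v)=((i/m)^\gamma,v)$ of the two alternatives converge to independent Poisson processes of intensity $c_0\,d(y^\nu)\,d(v^\kappa)$. In each process, the mean number of levels below $\ell$ is $\Lambda(\ell)=c\,\ell^{\kappa+\nu}$. Given its level, a point has $v/\ell\sim\text{Beta}(\kappa,\nu)$.

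Let $\ell_*<\ell_{**}$ be the two lowest levels overall, and let $v_*$ be the position of the lowest term. The other terms satisfy

$$\sum(1+\ell)e^{-H(\ell-\ell_*)}\le Qe^{-H(\ell_{**}-\ell_*)},$$

which tends to zero in probability because $H\to\infty$. With probability tending to one, we are therefore in one of two cases.

- The lowest term is an $X$-term. Then $E_j$ fails for all but at most one $j$, and $\Xi\to0$.
- The lowest term is a $Y$-term. Then every $E_j$ holds, with $v_j=\ell_*-(j/m)^\gamma+o(1)$ and $\bar v_j=v_*+o(1)$ uniformly in $j$.

In the second case, (14) is a Riemann sum for

$$\int_0^{\ell_*}c_0\kappa(\ell_*-y)^{\kappa-1}\,|\ell_*-y-v_*|\,d(y^\nu).$$

In the Poisson limit, the mean of this integral given $\ell_*$ is

$$\Lambda'(\ell_*)\,\ell_*\,\mathbb E|B-B'|=(\kappa+\nu)\Lambda(\ell_*)\,\mathbb E|B-B'|.$$

The variable $2\Lambda(\ell_*)$ is standard exponential. The second case has probability $1/2$, independently of $(\ell_*,v_*)$. By uniform integrability,

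$$\mathbb E\,\Xi\to\tfrac14(\kappa+\nu)\,\mathbb E|B-B'|.$$

In (13), the range $m\le n$ has logarithmic length $\frac{\kappa+\nu}{\kappa\nu}\log n+O(1)$, which proves the formula. For $\nu=1$,

$$\mathbb E|B-B'|=2\int_0^1x^\kappa(1-x^\kappa)\,dx=\frac{2\kappa}{(\kappa+1)(2\kappa+1)}.\quad■$$

## 4 Numerical Example

Two criteria are enough to see the effect of the weights. Take the ranges $[0,10]$ and $[0,100]$, with ideal values 0 and 100. Consider the alternatives $\tilde f=((6,7,8),(85,90,95))$ and $\tilde g=((3,4,5),(10,20,30))$.

***Step 1.*** *Find the deviations.* They are $X=(0.7,\,0.1)$ and $Y=(0.4,\,0.8)$.

***Step 2.*** *Use equal weights.* Order the deviations as $0.8,\,0.7,\,0.4,\,0.1$. The partial sums in (R1) at $\lambda_0=0$ are proportional to $-1,0,-1,0$. Hence $N=0$, and $\tilde f$ is always preferred.

***Step 3.*** *Use $\Omega=(21/32,\,11/32)$.* The partial sums are proportional to $-11,10,-11,0$, so there are at most two ties. The function

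$$32D(\lambda)=21(0.7^\lambda-0.4^\lambda)-11(0.8^\lambda-0.1^\lambda)$$

vanishes at $\lambda=2$ and $\lambda=4$. It is negative at 1 and 5, and positive at 3. Hence $N=2$, and $\tilde g$ is preferred exactly when $2<\lambda<4$.

## 5 An Application to Fuzzy Multi-Criteria Decision Making

When only the order of importance of the criteria is known, weights are often assigned by a fixed rule [13]. **Table 1** compares such rules for triangular data, where $\kappa=3$. The rank-reciprocal entry is a numerical evaluation of

$$K_3(1)=\frac1{3\pi^2}\int_0^\infty\log\frac{x-3+e^{-x}(x^2+4x+6)}{|x-3|}\,dx.$$

**Table 1.** Limit of $\mathbb EN/\log n$ for triangular data

| Weights | $\omega_i$ proportional to | Limit |
|---|---|---|
| Equal | $1$ | $1/(2\pi\sqrt3)\approx0.092$ |
| Rank-sum | $n+1-i$ | $1/(2\pi\sqrt3)$ |
| Rank-order centroid | $\sum_{j=i}^n1/j$ | $1/(2\pi\sqrt3)$ |
| Rank-reciprocal | $1/i$ | $K_3(1)\approx0.111$ |
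| Geometric | $q^i$, any $0<q<1$ | $2/7\approx0.286$ |
| Supremum over all $\Omega$ | | $1/2$ |

To leading order, rank-sum and centroid weights are no more sensitive to $\lambda$ than equal weights, while geometric weights produce about three times as many reversals. With $r$ random alternatives, the expected total number of pairwise reversals is $\binom r2\mathbb EN$.

For a given data set, (R1) can certify that every ranking has been found. Among the five cities of [1], the order C3 ≻ C5 ≻ C4 ≻ C1 holds on every criterion, and C3 is at least as good as C2 on every criterion. City C2 has one deviation equal to 1, and its other four are below every deviation of C5, C4 and C1. Against each of these cities, the partial sums at $\lambda_0=0$ change sign once. There are therefore at most three reversals for any weights.

With equal weights all three occur, as **Table 2** shows. The third ranking lies between the exponents sampled in [1].

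**Table 2.** All rankings of the five cities under equal weights (breakpoints rounded)

| Range of $\lambda$ | Ranking |
|---|---|
| 1 to 1.91 | C3 ≻ C2 ≻ C5 ≻ C4 ≻ C1 |
| 1.91 to 3.39 | C3 ≻ C5 ≻ C2 ≻ C4 ≻ C1 |
| 3.39 to 22.18 | C3 ≻ C5 ≻ C4 ≻ C2 ≻ C1 |
| above 22.18 | C3 ≻ C5 ≻ C4 ≻ C1 ≻ C2 |

## 6 Conclusion

This paper determined how the weighting vector of $d_{TR}$ governs the rank reversals caused by its exponent. For triangular data, no weighting vector produces more than $\frac12\log n+O(1)$ reversals on average, and this bound is sharp. Below it lie a Gaussian regime, a stable regime that begins at the decay rate $i^{-1/2}$, and a regime dominated by single criteria. In each of them, the leading constant depends on the distribution of the data only through its order $\kappa$.

The results have limitations. They assume independent, identically distributed deviations and an ideal at the ends of the ranges. The constant $1/2$ is proved only for convex data, which excludes uniform crisp data. **Propositions 7** and **8** give leading terms only, and lower-order terms may dominate when there are few criteria.

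Future work could treat dependent criteria, or the probability that no reversal occurs. We also do not know whether the lower bound in **Proposition 2** is the exact supremum for uniformly distributed TFNs.
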